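# Optimal Proper PAC Learning of Linear Threshold Functions via Boosting Random Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a boosting algorithm which outputs a single linear threshold function and which, for each fixed $2\le p<\infty$, has optimal sample complexity for $p$-norm margin learning on every example space. The algorithm shrinks each example by an independent random factor and then boosts Servedio's $p$-norm weak learner until the margin is nearly maximal. It uses $O((p\,d_\gamma+\log(1/\delta))/\epsilon)$ examples, where $d_\gamma$ is the fat-shattering dimension of the example space at exactly the target's margin $\gamma$. This rate was previously known only for algorithms whose hypotheses are not linear threshold functions. We show that the random factors are needed, and that the multiplier $p$ cannot be reduced by any algorithm which outputs a linear threshold function. A variant attains the optimal sample complexity on the unit $p$-norm ball, with absolute constants, for all $2\le p\le\infty$ and all dimensions. The analysis rests on a new tail bound for the number of support vectors of a randomly perturbed convex program.

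## 1 INTRODUCTION

Suppose that examples from a set $X\subseteq\mathbb R^n$ of $p$-norm radius $R$ are labeled by a linear threshold function with margin $\gamma$. Servedio [22, Theorem 9] showed that boosting a simple weak learner produces an $\epsilon$-accurate linear threshold function from $\tilde O(R^2/(\gamma^2\epsilon))$ examples. The ratio $R^2/\gamma^2$ can greatly overstate the difficulty of the problem. The true sample complexity is determined by the fat-shattering dimension $d_\gamma(X)$, which may be constant while $R/\gamma$ and $n$ are both huge. However, the algorithms known to match this dimension are *improper*: their hypotheses are not linear threshold functions.

This paper gives an efficient proper algorithm which matches it. Let $r=\min\{p,\,2+\ln n\}$. Our algorithm has sample complexity

$$O\left(\frac1\epsilon\left(\min\Big\{r\,d_\gamma(X),\ \frac{rR^2}{\gamma^2},\ n\Big\}+\log\frac1\delta\right)\right),\tag{1}$$

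where the hidden constant is absolute. The second and third terms of the minimum are the known bounds for the online $p$-norm algorithms and for the support vector machine. The first term is new. For fixed $p$ it meets the information-theoretic lower bound for every $X$ and $\gamma$ with $d_\gamma(X)\ge2$.

The idea is to demand a random margin $\theta_i\in(1,3)$ on the $i$th example. The resulting convex program may have very many support vectors. We show that with high probability few of them have $\theta_i<2$. The examples with $\theta_i<2$ form a random half of the sample, so this suffices to bound the generalization error.

Section 2 gives definitions and background, Section 3 describes the algorithm, and Section 4 proves a data-dependent form of (1). In Section 5 we show that ordinary margin maximization does not satisfy (1), and that the factor $r$ is unavoidable for proper learners. There we also improve the $\log n$ in Winnow's sample complexity to the optimal $\log(2+n\gamma^2/R^2)$.

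### 1.1 RELATED WORK

Two proper bounds without a $\log(1/\epsilon)$ factor were known. The online $p$-norm algorithms [13, 14], combined with Littlestone's conversion [18], use $O((rR^2/\gamma^2+\log(1/\delta))/\epsilon)$ examples. Hanneke and Kontorovich [16] prove this bound for the support vector machine when $p=2$. Bousquet, Hanneke, Moran and Zhivotovskiy [7] prove the bound $O((n+\log(1/\delta))/\epsilon)$ for the support vector machine. Proper bounds in terms of the fat-shattering dimension, such as [5], lose logarithmic factors in $1/\epsilon$ and use a scale smaller than $\gamma$.

For improper learning the optimal bound follows from work on partial concept classes by Long [20], Alon et al. [2] and Aden-Ali et al. [1]; see also [3]. The algorithm is based on the one-inclusion graph and is not known to be efficient. Closest to our goal is the result of da Cunha, Larsen and Zou [9], who build on Larsen and Ritzert [17]. For $\pm1$-valued weak hypotheses they obtain an efficient algorithm whose sample complexity is linear in the dimension at scale $c\gamma$, for a constant $c<1$. Its hypothesis is a majority of voting classifiers.

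Several ingredients of our proof are borrowed. Lemma 7 adapts the stable compression argument of [7], with a data-dependent size as in [15]. Combining random signs with Sauer's lemma, as in Lemma 5, goes back to Szarek and Talagrand [24]. Perturbing a program to remove degeneracy is familiar from smoothed analysis [23], and Jacobians of perturbed convex programs are used in differential privacy [8]. We have not seen the support vector bound of Theorem 6 elsewhere.

## 2 PRELIMINARIES

Throughout, $2\le p\le\infty$ and $1/p+1/q=1$. We put $r=\min\{p,2+\ln n\}$ and $1/r+1/r'=1$. Since $n^{1/r-1/p}\le e$, we have

$$\|x\|_r\le e\|x\|_p\qquad\text{and}\qquad \|v\|_q/e\le\|v\|_{r'}\le\|v\|_q .$$

We write $\|X\|_p=\sup_{x\in X}\|x\|_p$. Running times count operations on real numbers.

Let $N$ be a norm on weight vectors. Points $x_1,\dots,x_k$ are *$t$-shattered under $N$* if for every $\xi\in\{-1,1\}^k$ there is a $v$ with $N(v)\le1$ and $\xi_i(v\cdot x_i)\ge t$ for all $i$. Let $d_t(X)$ be the largest size of a subset of $X$ which is $t$-shattered under $\|\cdot\|_q$. This is the usual fat-shattering dimension, since offsets can be removed by replacing $v_\xi$ with $(v_\xi-v_{-\xi})/2$. Note that $d_t(X)\le n$, that $d_t(X)=0$ for $t>\|X\|_p$, and that negating points does not affect shattering.

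### 2.1 PAC LEARNING WITH A MARGIN

An *$(X,\gamma)$-problem* consists of a distribution on $X$ and a vector $u$ with $\|u\|_q\le1$ such that $|u\cdot x|\ge\gamma$ almost surely. The label of $x$ is $y=\mathrm{sign}(u\cdot x)$, where $\mathrm{sign}(0)=1$. The setting of [22] is the special case in which the margin condition holds on all of $X$. On every $(X,\gamma)$-problem, a learner must achieve error at most $\epsilon$ with probability at least $1-\delta$. It is *proper* if it always outputs a hypothesis $\mathrm{sign}(w\cdot x)$.

The following is known. The lower bound is from [10] and the upper bound from [1].

**Theorem 1** *If $d_\gamma(X)\ge2$ and $\epsilon,\delta\le1/100$, then the optimal sample complexity of $(X,\gamma)$-problems, over all learners, is $\Theta((d_\gamma(X)+\log(1/\delta))/\epsilon)$.*

Given a sample $S=\langle x_1,y_1\rangle,\dots,\langle x_m,y_m\rangle$, put $z_i=y_ix_i$. We write

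$$d_t(S)=d_t(\{x_1,\dots,x_m\}),\qquad \gamma_S=\max_{\|v\|_q\le1}\min_i\, v\cdot z_i .$$

The *margin error* of $w$ is $\mathrm{err}_1(w)=\Pr[y(w\cdot x)<1]$. It is an upper bound on the error of $\mathrm{sign}(w\cdot x)$.

### 2.2 TOOLS

We use four standard results.

**Strong Convexity** [4]: The function $\psi_r(w)=\frac12\|w\|_{r'}^2$ satisfies
$$\psi_r(w+v)\ge\psi_r(w)+\nabla\psi_r(w)\cdot v+\tfrac1{2r}\|v\|_{r'}^2 .$$

**Alexandrov's Theorem** [26, Theorem 14.25]: Let $\Phi:\mathbb R^m\to\mathbb R$ be convex. At almost every $\theta$ it has a gradient $\lambda$, and there is a symmetric positive semidefinite matrix $H$ such that, as $h\to0$,
$$\Phi(\theta+h)=\Phi(\theta)+\lambda\cdot h+\tfrac12h^THh+o(\|h\|^2),\qquad \sup_{\mu\in\partial\Phi(\theta+h)}\|\mu-\lambda-Hh\|=o(\|h\|).$$
We call such a point $\theta$ *regular*.

**Change of Variables** [11, Theorem 263D]: Let $E\subseteq\mathbb R^m$ be measurable. Let $F:E\to\mathbb R^m$ be injective and differentiable relative to $E$ at each point of $E$. Then $\mathrm{vol}(F(E))=\int_E|\det F'|$.

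**Sauer's Lemma:** A set of more than $\sum_{i<D}\binom ki$ vectors in $\{-1,1\}^k$ exhibits all $2^D$ sign patterns on some $D$ coordinates.

## 3 A BOOSTING ALGORITHM WITH RANDOM MARGINS

Draw $\theta$ uniformly from $Q=(1,3)^m$, independently of the sample, and consider

$$w(\theta)=\arg\min\{\psi(w):\ w\cdot z_i\ge\theta_i\ \text{ for } i=1,\dots,m\}\tag{2}$$

with $\psi=\psi_r$. This is the maximum margin separator of the shrunken examples $z_i/\theta_i$. Its definition involves neither $X$ nor $\gamma$.

The algorithm `RMB` (random margin boosting) in Figure 1 approximates the direction of $w(\theta)$. Steps 4 and 5 are the weak learner `WLA` of [22] with exponent $r$. Step 6 is the fixed-step boosting update of Freund and Schapire [12].

> **Input:** a sample $S$, a bound $R\ge\|X\|_p$, and a margin $0<\gamma\le\gamma_S$
>
> 1. Draw $\theta$ uniformly from $(1,3)^m$.
> 2. Set $\bar R=eR$, $\ \alpha=\frac1{24r}\big(\frac{\gamma}{3\bar R}\big)^3$, $\ T=\lceil2\alpha^{-2}\ln(2m)\rceil$, and $\mathcal D^1_i=1/m$ for all $i$.
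> 3. For $t=1,\dots,T$, perform steps 4–6.
> 4. Set $g=\sum_i\mathcal D^t_i\,z_i/\theta_i$.
> 5. Set $v^t_j=\mathrm{sign}(g_j)|g_j|^{r-1}/\|g\|_r^{r-1}$ for $j=1,\dots,n$.
> 6. Set $\mathcal D^{t+1}_i\propto\mathcal D^t_i\exp\big(-\alpha\,(v^t\cdot z_i)/(\theta_i\bar R)\big)$.
> 7. Output $\mathrm{sign}(\bar v\cdot x)$, where $\bar v=\frac1T\sum_tv^t$.

Figure 1: The algorithm `RMB`.

The next theorem is proved in Appendix A.

**Theorem 2** *`RMB` runs for $O(r^2(R/\gamma)^6\log(2m))$ rounds, and the error of its hypothesis is at most $\mathrm{err}_1(w(\theta))$.*

The error guarantee holds for any vector within $r'$-norm distance $1/(2\bar R)$ of $w(\theta)$. One may therefore solve (2) by the ellipsoid method instead, in time polynomial in $m$, $n$ and $\log(R/\gamma)$.

## 4 FROM RANDOM MARGINS TO STRONG LEARNING

It remains to bound $\mathrm{err}_1(w(\theta))$. A second regularizer is needed in Section 5.2, so we work with a general $\psi$.

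In this section $\psi:\mathbb R^n\to[0,\infty)$ is fixed in advance, is strictly convex, and tends to infinity at infinity. We also assume that for each $w$ there is a norm $N_w$ such that every $g\in\partial\psi(w)$ satisfies

$$\psi(w+v)-\psi(w)-g\cdot v\ \ge\ \big(\tfrac12-o(1)\big)N_w(v)^2\qquad\text{as }v\to0.\tag{3}$$

For $\psi_r$ we may take $N_w(v)=\|v\|_q/(e\sqrt r)$.

In Sections 4.1 and 4.2 the sample is fixed, with $\gamma_S>0$, and only $\theta$ is random.

### 4.1 THE OPTIMAL VALUE AS A FUNCTION OF THE MARGINS

For $\theta\in\mathbb R^m$ let $\Phi(\theta)$ be the optimal value of (2). The function $\Phi$ is finite, nonnegative, convex and nondecreasing in each coordinate. In particular it is continuous and its subgradients are nonnegative. The minimizer $w(\theta)$ is unique. It is also continuous: if $\theta^k\to\theta$, then the sequence $w(\theta^k)$ is bounded, and each of its limit points is feasible and optimal for $\theta$.

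Let $Z$ be the matrix with rows $z_i$. For any $\mu\in\partial\Phi(\theta)$ and any $w'$,

$$\psi(w')\ge\Phi(Zw')\ge\Phi(\theta)+\mu\cdot(Zw'-\theta).\tag{4}$$

Taking $w'=w(\theta)$ gives

$$\mu_i>0\ \Longrightarrow\ w(\theta)\cdot z_i=\theta_i.\tag{5}$$

Together, (4) and (5) show that $Z^T\mu\in\partial\psi(w(\theta))$.

At a regular point $\theta\in Q$, let $\lambda$ and $H$ be as in Alexandrov's theorem. We define the set of *low support vectors* to be
$$A=A(\theta)=\{i:\ \lambda_i>0\text{ and }\theta_i<2\}.$$
The first lemma says that $H$ bounds the cost of interpolating arbitrary values on $A$.

**Lemma 3** *Let $\theta\in Q$ be regular. For every $\zeta\in\mathbb R^m$ there is a vector $v$ such that $v\cdot z_i=\zeta_i$ for all $i\in A$ and $N_{w(\theta)}(v)^2\le\zeta^TH\zeta$.*

**Proof:** Let $w=w(\theta)$ and $w_\eta=w(\theta+\eta\zeta)$ for small $\eta>0$. The subgradients of $\Phi$ at $\theta+\eta\zeta$ tend to $\lambda$ as $\eta\to0$, so for small $\eta$ they are positive on $A$. By (5), the vector $v_\eta=(w_\eta-w)/\eta$ then satisfies $v_\eta\cdot z_i=\zeta_i$ for all $i\in A$.

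We have $\lambda\cdot Zw=\lambda\cdot\theta$ and $\lambda\cdot Zw_\eta\ge\lambda\cdot(\theta+\eta\zeta)$. Hence
$$\psi(w_\eta)-\psi(w)-(Z^T\lambda)\cdot(w_\eta-w)\ \le\ \Phi(\theta+\eta\zeta)-\Phi(\theta)-\eta\lambda\cdot\zeta\ =\ \tfrac12\eta^2\zeta^TH\zeta+o(\eta^2).$$
Since $w_\eta\to w$, inequality (3) gives $\limsup_{\eta\to0}N_w(v_\eta)^2\le\zeta^TH\zeta$. Any limit point of $v_\eta$ has the required properties. ■

### 4.2 FEW SUPPORT VECTORS ARE LOW

We estimate $\det(I+sH_{AA})$ in two ways, where $H_{AA}$ is the principal submatrix of $H$ indexed by $A$. An empty determinant equals 1. Let $\Lambda=\Phi(4,\dots,4)$. The first estimate says that the determinant is small on average.

**Lemma 4** *For every $s>0$ we have $\mathbb E_\theta\det(I+sH_{AA})\le e^{s\Lambda}$.*

**Proof:** On the regular points of $Q$ define a map $F$ by
$$F(\theta)_i=3-(3-\theta_i)\,e^{-s\lambda_i(\theta)}.$$
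Since $\theta_i\le F(\theta)_i<3$, the image of $F$ lies in $Q$.

We claim that $F$ is injective. Suppose that $F(\theta)=F(\theta')$ with $\theta\ne\theta'$, and let $\lambda,\lambda'$ be the two gradients. If $\theta_i>\theta_i'$ then $\lambda_i<\lambda_i'$, and if $\theta_i<\theta_i'$ then $\lambda_i>\lambda_i'$. Thus $(\theta-\theta')\cdot(\lambda-\lambda')<0$, which contradicts the convexity of $\Phi$.

By Alexandrov's theorem $F$ is differentiable relative to its domain, with
$$F'=\mathrm{diag}(e^{-s\lambda_i})\,(I+sWH),\qquad W=\mathrm{diag}(3-\theta_i).$$
All principal minors of $H$ are nonnegative, all $3-\theta_i$ are positive, and $3-\theta_i\ge1$ for $i\in A$. Expanding in principal minors therefore gives
$$\det(I+sWH)=\sum_{B\subseteq\{1,\dots,m\}}s^{|B|}\det H_{BB}\prod_{i\in B}(3-\theta_i)\ \ge\ \sum_{B\subseteq A}s^{|B|}\det H_{BB}=\det(I+sH_{AA}).$$
By convexity we also have
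$$\sum_i\lambda_i\le\sum_i\lambda_i(4-\theta_i)\le\Lambda-\Phi(\theta)\le\Lambda.$$
The change of variables formula now yields
$$\mathrm{vol}(Q)\ \ge\ \int_Q\det F'\ \ge\ e^{-s\Lambda}\int_Q\det(I+sH_{AA}).\qquad■$$

The second estimate says that the determinant is exponentially large in $|A|$ unless many examples can be shattered.

**Lemma 5** *Let $\theta\in Q$ be regular, let $D\ge1$ be an integer, and let $\tau>0$. Suppose that no $D$ of the points $z_i$ are $\tau$-shattered under $N_{w(\theta)}$. If $s=30D\tau^2$ and $|A|\ge4D$, then $\det(I+sH_{AA})>e^{|A|}$.*

**Proof:** Let $M=I+sH_{AA}$ and $G=M^{-1}$, so that $0\prec G\preceq I$. Suppose for contradiction that $\det G\ge e^{-|A|}$.

Choose $B\subseteq A$ to maximize $e^{2|B|}\det G_{BB}$. The choice $B=A$ shows that the maximum is at least $e^{|A|}$. Since $\det G_{BB}\le1$, it follows that $|B|\ge|A|/2\ge2D$. By Cramer's rule and the maximality of $B$, every $i\in B$ satisfies
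$$\big((G_{BB})^{-1}\big)_{ii}=\frac{\det G_{B\setminus i,\,B\setminus i}}{\det G_{BB}}\le e^2 .$$

Fix $C\subseteq B$ with $|C|=2D$. Given $\xi\in\{-1,1\}^C$, extend it by zeros to $B$ and put $\zeta=G_{AB}(G_{BB})^{-1}\xi\in\mathbb R^A$. Then $\zeta$ agrees with $\xi$ on $B$. Since $GMG=G$, we also have
$$s\,\zeta^TH_{AA}\zeta\le\zeta^TM\zeta=\xi^T(G_{BB})^{-1}\xi .$$
For uniformly random $\xi$ the right side has mean at most $2De^2$. By Markov's inequality it is at most $4De^2\le30D$ for at least half of the vectors $\xi$.

For each such $\xi$, apply Lemma 3 to $\zeta$ extended by zeros. This gives a vector $v$ with $N_{w(\theta)}(v)\le1/\tau$ and $v\cdot z_i=\xi_i$ for all $i\in C$. Thus at least $2^{2D-1}$ sign patterns on $C$ are realized with margin $\tau$ by vectors $\tau v$ of norm at most 1. Since $2^{2D-1}>\sum_{i<D}\binom{2D}i$, Sauer's lemma gives $D$ points which are $\tau$-shattered, a contradiction. ■

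**Theorem 6** *Suppose that for every $\theta\in Q$, no $D$ of the points $z_i$ are $\tau$-shattered under $N_{w(\theta)}$. Then with probability at least $1-\delta/2$ over $\theta$,*
$$|A|\le4D+30D\tau^2\Lambda+\ln(4/\delta).$$

**Proof:** Let $s=30D\tau^2$. By Lemma 5, $e^{|A|}\le e^{4D}+\det(I+sH_{AA})$ almost everywhere. Lemma 4 then gives $\mathbb E\,e^{|A|}\le2e^{4D+s\Lambda}$, and Markov's inequality completes the proof. ■

### 4.3 LOW SUPPORT VECTORS AND GENERALIZATION ERROR

Now let the $m$ examples be independent and identically distributed, with labels $\mathrm{sign}(u\cdot x)$ and with $u\cdot x\neq0$ almost surely. Then $\gamma_S>0$ almost surely. We apply the block argument of [7] only to the examples with $\theta_i<2$.

**Lemma 7** *With probability at least $1-\delta/2$ over $S$ and $\theta$,*
$$\mathrm{err}_1(w(\theta))\le\frac8m\Big((|A|+1)\ln8+\ln\frac2\delta\Big).$$

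**Proof:** For an integer $k\ge1$ let $\epsilon_k=\frac8m(k\ln8+\ln\frac2\delta)$. Let $E_k$ be the event that $|A|\le k$ and $\mathrm{err}_1(w(\theta))>\epsilon_k$. It suffices to show that $\Pr[E_k]\le2^{-k}\delta/2$ for each $k$. We may assume $\epsilon_k<1$, and hence $m\ge2k$.

Fix $2k$ disjoint blocks of indices, each of size $\lfloor m/2k\rfloor\ge m/4k$. For a union $J$ of $k$ blocks, let $J^-=\{i\in J:\theta_i<2\}$. Let $w_J$ be the solution of (2) with the constraints in $J^-$ deleted.

If $|A|\le k$, then some such $J$ is disjoint from $A$, so $\lambda_i=0$ for all $i\in J^-$. By (4), $w(\theta)$ remains optimal when these constraints are deleted, and therefore $w_J=w(\theta)$. Thus $E_k$ implies that for some $J$,
$$\mathrm{err}_1(w_J)>\epsilon_k\quad\text{and}\quad w_J\cdot z_i\ge1\ \text{ for all }i\in J^-.\tag{6}$$

Fix $J$, and condition on $\theta$ and on the examples outside $J^-$. This determines $w_J$, while the examples in $J^-$ remain independent draws. So (6) has conditional probability at most $(1-\epsilon_k)^{|J^-|}$. Each index of $J$ lies in $J^-$ independently with probability $1/2$. Hence (6) has probability at most $(1-\epsilon_k/2)^{|J|}\le e^{-\epsilon_km/8}=8^{-k}\delta/2$. There are at most $4^k$ choices of $J$, and the claim follows. ■

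Applying Theorem 6 to each sample separately and combining it with Lemma 7, we obtain:

**Corollary 8** *Let $D$ and $\tau$ be functions of the sample which satisfy the hypothesis of Theorem 6. Then with probability at least $1-\delta$,*
$$\mathrm{err}_1(w(\theta))=O\left(\frac{D(1+\tau^2\Lambda)+\log(1/\delta)}{m}\right).$$

Our main theorem is the case $\psi=\psi_r$.

**Theorem 9** *There is an absolute constant $C$ such that the following holds for all $2\le p\le\infty$. With probability at least $1-\delta$, the solution of (2) with $\psi=\psi_r$ satisfies*
$$\mathrm{err}_1(w(\theta))\le\frac Cm\left(\inf_{t>0}\ \big(d_t(S)+1\big)\Big(1+\frac{r\,t^2}{\gamma_S^2}\Big)+\ln\frac1\delta\right).\tag{7}$$
*Consequently, for every bounded $X$, `RMB` is a proper learner for $(X,\gamma)$-problems with sample complexity*
$$O\left(\frac1\epsilon\left(\min\Big\{r\,d_\gamma(X),\ \ d_{\gamma/\sqrt r}(X),\ \ \frac{r\|X\|_p^2}{\gamma^2},\ \ n\Big\}+\log\frac1\delta\right)\right).$$

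**Proof:** Take $N_w=\|\cdot\|_q/(e\sqrt r)$. For any $t>0$, the hypothesis of Theorem 6 holds with $D=d_t(S)+1$ and $\tau=e\sqrt r\,t$. Some vector $v$ of $q$-norm $4/\gamma_S$ has $v\cdot z_i\ge4$ for all $i$, so $\Lambda\le8/\gamma_S^2$. For each sample choose a $t$ which comes within a factor 2 of the infimum. Corollary 8 then gives (7).

In an $(X,\gamma)$-problem we have $\gamma\le\gamma_S\le\|X\|_p$, $d_t(S)\le d_t(X)$ and $d_\gamma(X)\ge1$. The four terms of the minimum come from the choices $t=\gamma$, $t=\gamma/\sqrt r$, $t=2\|X\|_p$ and $t\to0$. Theorem 2 transfers the bound to `RMB`. ■

## 5 DISCUSSION

The error bound behind Theorem 9 of [22] has leading term $R^2\log n\log^2m/(\gamma^2m)$. Since $r\le2+\ln n$, our bound saves a factor of order at least $\log^2m$ in this term, at the cost of more rounds of boosting. More importantly, Theorems 1 and 9 together show that for fixed $p<\infty$, requiring a learner to be both proper and efficient costs only a constant factor in sample size on any example space.

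### 5.1 $p=2$ AND THE SUPPORT VECTOR MACHINE

The following elementary lemma, proved in Appendix B, shows how small $d_\gamma(X)$ can be.

**Lemma 10** *Suppose that every point of $X$ is within Euclidean distance $\rho$ of a fixed $k$-dimensional linear subspace. Then a subset of $X$ which is $t$-shattered under $\|\cdot\|_2$ has at most $\max\{2k,\,2\pi\rho^2/t^2\}$ points.*

For example, let $X$ consist of the points of the unit ball within distance $\gamma$ of a two-dimensional subspace. Then `RMB` needs $O(\log(2/\delta)/\epsilon)$ examples, whereas the bounds of [7, 16] have leading term $\min\{n,\gamma^{-2}\}/\epsilon$. For $p=2$ our proof takes place in the span of the sample, so it also applies to kernels. For smooth radial kernels on bounded domains of fixed dimension, $d_\gamma$ is polylogarithmic in $1/\gamma$ [6].

Setting every $\theta_i=1$ in (2) gives the hard-margin support vector machine. In Appendix C we show that no analysis of that algorithm can yield Theorem 9.

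**Theorem 11** *Let $p=2$ and $\gamma=1/\sqrt2$. There is a constant $c>0$ such that for every sufficiently small $\epsilon$ there is an $(X,\gamma)$-problem with $d_\gamma(X)\le12$ and the following property. For every $1\le m\le c\,\epsilon^{-1}\ln\epsilon^{-1}$, the support vector machine trained on $m$ examples has error greater than $\epsilon$ with probability at least $1/3$.*

### 5.2 LARGE $p$ AND THE WINNOW ALGORITHM

The bound of Theorem 9 exceeds the improper optimum by a factor $O(r)$. The next theorem, proved in Appendix D, shows that on some example spaces every proper learner loses this factor.

**Theorem 12** *Let $k=\lfloor\min\{p/4,\log_3n\}\rfloor$, and suppose that $k\ge2$ and $\epsilon\le1/48$. There is a set $X\subseteq\mathbb R^n$ with $d_1(X)=1$ such that every proper learner for $(X,1)$-problems with $\delta<1/16$ needs more than $(k-1)/(96\epsilon)=\Omega(r/\epsilon)$ examples.*

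Thus the worst-case ratio of proper to improper sample complexity is $\Theta(\min\{p,\log n\})$.

When $X$ is the whole unit ball, there is no such loss for any $p$. Let
$$\Delta=\min\left\{n,\ \frac{\min\{p,\ \ln(2+n\gamma^2)\}}{\gamma^2}\right\}.$$
In Appendix E we apply Corollary 8 to a second regularizer and obtain the following.

**Theorem 13** *Let $X$ be the unit $p$-norm ball in $\mathbb R^n$, where $2\le p\le\infty$ and $n\ge2$. There is a proper learner for $(X,\gamma)$-problems which uses $m=O((\Delta+\log(1/\delta))/\epsilon)$ examples and runs in time polynomial in $m$, $n$ and $1/\gamma$. For $\gamma\le1/32$ and $\epsilon,\delta\le1/100$, every learner needs $\Omega((\Delta+\log(1/\delta))/\epsilon)$ examples. All constants are absolute.*

For $p=\infty$ this replaces the factor $\log n$ in Winnow's bound by $\log(2+n\gamma^2)$.

## 6 OPEN QUESTIONS

Theorem 12 uses a space of dimension $d_\gamma=1$. It leaves open whether $r\,d_\gamma$ can be improved to $r+d_\gamma$. We also do not know whether a proper learner can achieve $O((d_{c\gamma}(X)+\log(1/\delta))/\epsilon)$ for $p=\infty$ and every $X$, with $c$ an absolute constant. Finally, can the sample complexity of `RMB` be achieved with only $\tilde O(R^2/\gamma^2)$ rounds of boosting?

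## A PROOF OF THEOREM 2

The number of rounds is given by step 2. Let $w=w(\theta)$ and $\rho=1/\|w\|_{r'}$. Some vector of $q$-norm at most $3/\gamma$ is feasible for (2), and $1\le w\cdot z_1\le\bar R/\rho$. Hence $\gamma/3\le\rho\le\bar R$.

In every round $w\cdot g\ge1$, so Hölder's inequality gives $v^t\cdot g=\|g\|_r\ge\rho$. Also $\|v^t\|_{r'}=1$. The numbers $h_t(i)=(v^t\cdot z_i)/(\theta_i\bar R)$ therefore lie in $[-1,1]$ and have mean at least $\rho/\bar R$ under $\mathcal D^t$. By Hoeffding's lemma, the normalizing factor in step 6 is at most $\exp(-\alpha\rho/\bar R+\alpha^2/2)$. Since $\mathcal D_i^{T+1}\le1$, every $i$ satisfies
$$\frac1T\sum_th_t(i)\ \ge\ \frac\rho{\bar R}-\frac\alpha2-\frac{\ln m}{\alpha T}\ \ge\ \frac\rho{\bar R}-\alpha .$$

Put $\eta=\alpha\bar R/\rho$, so that $\eta\le\rho^2/(24r\bar R^2)<1/2$. By the last display, $\hat w=\bar v/((1-\eta)\rho)$ is feasible for (2). Moreover $\|\hat w\|_{r'}\le1/((1-\eta)\rho)$. The optimality of $w$ gives $\nabla\psi_r(w)\cdot(\hat w-w)\ge0$, so strong convexity yields
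$$\|\hat w-w\|_{r'}^2\le r\big(\|\hat w\|_{r'}^2-\|w\|_{r'}^2\big)\le\frac r{\rho^2}\big((1-\eta)^{-2}-1\big)\le\frac{6r\eta}{\rho^2}\le\frac1{4\bar R^2}.$$
Thus $|(\hat w-w)\cdot x|\le1/2$ for all $x\in X$. Since $\bar v$ is a positive multiple of $\hat w$, the hypothesis is correct whenever $y(w\cdot x)\ge1$. ■

## B PROOF OF LEMMA 10

Let $x_1,\dots,x_\ell$ be $t$-shattered, with $\ell\ge2k$. For any $a\in\mathbb R^\ell$, the unit vector which realizes the signs of $a$ shows that $\|\sum a_ix_i\|_2\ge t\|a\|_1$.

Write $x_i=x_i'+x_i''$, where $x_i'$ lies in the subspace and $\|x_i''\|_2\le\rho$. Let $P$ be the orthogonal projection of $\mathbb R^\ell$ onto $\{a:\sum a_ix_i'=0\}$. Then $\mathrm{tr}\,P\ge\ell-k\ge\ell/2$. Take $a=Pg$ for a standard Gaussian vector $g$. Since $0\le P_{ii}\le1$ and $P\preceq I$,
$$\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\frac{\ell}{\sqrt{2\pi}},\qquad \mathbb E\Big\|\sum a_ix_i\Big\|_2^2=\mathbb E\Big\|\sum a_ix_i''\Big\|_2^2\le\ell\rho^2 .$$
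Hence $t\ell/\sqrt{2\pi}\le\rho\sqrt\ell$, that is, $\ell\le2\pi\rho^2/t^2$. ■

## C PROOF OF THEOREM 11

Let $J=\lfloor1/(3\epsilon)\rfloor$. For $1\le j\le J$ put $a_j=4^{-j}(1,j)\in\mathbb R^2$, and let $a=\sum_ja_j$. Then $\|a\|_2^2\le(1/3)^2+(4/9)^2<1/3$. Let $K_0=1$, and let $K_j\ge2K_{j-1}$ be numbers to be chosen below. In $\mathbb R\times\mathbb R^2\times\mathbb R^J$ define
$$w^*=\big(1,\ a,\ (1/K_1,\dots,1/K_J)\big),\qquad z_0=(1,0,0),\qquad z_j=(b_j,\ K_ja_j,\ e_j),$$
where $b_j=1-K_j\,a_j\cdot a-1/K_j$.

Let $X=\{z_0,\dots,z_J\}$, with all labels positive. We have $w^*\cdot z_j=1$ for all $j$ and $\|w^*\|_2^2\le2$, so the margin is at least $\gamma$. Every point is within distance 1 of a three-dimensional subspace, so Lemma 10 gives $d_\gamma(X)\le12$. Moreover,
$$w^*=\mu z_0+\sum_{j=1}^J\frac{z_j}{K_j},\qquad\text{where}\quad \mu=1-\sum_{j=1}^J\frac1{K_j}+\|a\|_2^2+\sum_{j=1}^J\frac1{K_j^2}\ge0.\tag{8}$$

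We now choose the $K_j$. Let $g_j=(-j-1,1)$, so that $g_j\cdot a_i=4^{-i}(i-j-1)$. This is nonnegative for $i>j$, and
$$\sum_{i\ge j}g_j\cdot a_i\le4^{-j}(-1+1/9)\le-4^{-j}/2.$$
Define
$$v_j=\Big(0,\ g_j,\ -\sum_{1\le i<j}K_i(g_j\cdot a_i)\,e_i\Big).$$
Then $v_j\cdot z_i=0$ for $0\le i<j$, and $v_j\cdot z_i=K_i\,g_j\cdot a_i$ for $i\ge j$. By (8), $w^*\cdot v_j\le-4^{-j}/2$.

Moving from $w^*$ in the direction $v_j$ therefore preserves every constraint $w\cdot z_i\ge1$ with $i\ne j$. With the best step length, it decreases $\frac12\|w\|_2^2$ by at least $c_j=16^{-j}/(8\|v_j\|_2^2)$. The number $c_j$ depends only on $j$ and $K_1,\dots,K_{j-1}$. We may thus choose the $K_j$ in order so that $K_j>2/c_j$. This ensures that $\sum_{i\ge j}1/K_i<c_j$.

Suppose that the sample contains $z_0$, and that the set $U$ of indices of missing points is nonempty. Let $j=\min U$, and let $w'$ be the output of the support vector machine. By the previous paragraph, $\frac12\|w'\|_2^2\le\frac12\|w^*\|_2^2-c_j$. If $w'\cdot z_i\ge0$ held for all $i\in U$, then (8) would give
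$$\tfrac12\|w'\|_2^2-\tfrac12\|w^*\|_2^2\ \ge\ w^*\cdot(w'-w^*)\ \ge\ -\sum_{i\in U}\frac1{K_i}\ >\ -c_j,$$
a contradiction. So $w'$ misclassifies some $z_i$ with $i\in U$.

Finally, give $z_0$ probability $1/2$ and each other point probability $1/(2J)>\epsilon$. Let $1\le m\le J\ln J$. The expected number of missing points among $z_1,\dots,z_J$ is $\Omega(\sqrt J)$, and the events that they are missing are negatively correlated. By Chebyshev's inequality, one of them is missing with probability $1-o(1)$ as $\epsilon\to0$. The point $z_0$ appears with probability at least $1/2$, and the theorem follows. ■

## D PROOF OF THEOREM 12

Index $3^k$ of the coordinates by $\omega\in\{1,2,3\}^k$, and set any remaining coordinates to zero. For $1\le j\le k$ and $a\in\{1,2,3\}$, let the $\omega$-coordinate of $z_{j,a}$ be $1$ if $\omega_j=a$ and $-1/2$ otherwise. Let $X$ consist of all the points $\pm z_{j,a}$.

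A single point of $X$ is 1-shattered. If two points $x,x'$ are 1-shattered, then both $\|x-x'\|_p$ and $\|x+x'\|_p$ are at least 2. But
$$\|z_{j,a}-z_{j',a'}\|_p\le\tfrac32\cdot3^{k/p}\le\tfrac32\cdot3^{1/4}<2.$$
Hence $d_1(X)=1$.

Choose $\omega$ uniformly at random and let the target be $u=e_\omega$. To draw an example, take $j=1$ with probability $1-48\epsilon$, and otherwise take $j$ uniformly from $\{2,\dots,k\}$. Then output $\pm z_{j,\omega_j}$ with a uniformly random sign. For each $\omega$ this is an $(X,1)$-problem.

Suppose that $m\le(k-1)/(96\epsilon)$. Each $j\ge2$ is absent from the sample with probability at least $1/2$. In that case $\omega_j$ is uniform given the learner's vector $w$. Since $z_{j,1}+z_{j,2}+z_{j,3}=0$, some $a$ has $w\cdot z_{j,a}\le0$, and then $w$ misclassifies at least one of $\pm z_{j,a}$.

Let $Y$ be the probability mass of the misclassified examples with $j\ge2$. Then $Y\le48\epsilon$ and
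$$\mathbb EY\ge48\epsilon\cdot\tfrac12\cdot\tfrac13\cdot\tfrac12=4\epsilon.$$
It follows that $\Pr[Y>\epsilon]\ge1/16$, and so the same holds for some fixed $\omega$. ■

## E PROOF OF THEOREM 13

**Upper bound.** Let $k=\gamma^{-2}\ge1$ and $L=\ln(1+n/k)$. If $n\le k$ or $p\le L$, then Theorem 9 already gives the bound. So assume that $n>k$ and $p>L$. Then $L\ge\ln2$ and $kL\le\Delta$.

Multiply all examples by $\sigma=k^{1/p-1/2}$. Let $\beta=k/n$, and define an even function $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''(t)=\frac1{(|t|+\beta)(|t|+1+\beta)} .$$
Integration gives $|\phi'|\le L$. We solve (2) with
$$\psi(w)=L\|w\|_1+\sum_j\phi(w_j).$$
This function is strictly convex and satisfies $L\|w\|_1\le\psi(w)\le2L\|w\|_1$. By Taylor's theorem and the convexity of $\|\cdot\|_1$, condition (3) holds with
$$N_w(v)^2=\sum_jv_j^2/c_j,\qquad c_j=1/\phi''(w_j).$$

The vector $4u/(\gamma\sigma)$ has inner product at least 4 with every scaled $z_i$. Its 1-norm is at most
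$$4n^{1/p}/(\gamma\sigma)=4k(n/k)^{1/p}\le4ek\le11k.$$
Hence $\Lambda\le22kL$, and $w=w(\theta)$ satisfies $\|w\|_1\le22k$ for every $\theta\in Q$.

Let $B=\{j:|w_j|>1\}$, so that $|B|\le22k$. For $j\notin B$ we have $c_j\le3(|w_j|+\beta)\le6$, and therefore $\sum_{j\notin B}c_j\le69k$. By Hölder's inequality, every scaled example $z$ satisfies
$$\sum_{j\notin B}c_jz_j^2\ \le\ 6^{2/p}(69k)^{1-2/p}\,\|z\|_p^2\ \le\ 69\,k^{1-2/p}\sigma^2=69 .$$

Shattering the points $z$ under $N_w$ is equivalent to shattering the points $(\sqrt{c_j}\,z_j)_j$ under $\|\cdot\|_2$. The latter lie within distance $\sqrt{69}$ of a subspace of dimension at most $22k$. By Lemma 10, the hypothesis of Theorem 6 holds with $\tau^2=10/k$ and $D=\lfloor44k\rfloor+1$. Corollary 8 now gives, with probability at least $1-\delta$,
$$\mathrm{err}_1(w(\theta))=O\big((kL+\log(1/\delta))/m\big).$$

On the region $\|w\|_1\le23k$, the function $\psi$ is $\Omega(k^{-2})$-strongly convex in the Euclidean norm. The ellipsoid method therefore finds, in polynomial time, a vector within Euclidean distance $1/(2\sqrt n)$ of $w(\theta)$. Scaled examples have Euclidean norm at most $\sqrt n$, so this vector has error at most $\mathrm{err}_1(w(\theta))$.

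**Lower bound.** Two coordinate vectors are $\frac12$-shattered, so $d_\gamma(X)\ge2$. By Theorem 1 it suffices to show that $d_\gamma(X)=\Omega(\Delta)$. Estimates of this kind are standard (compare [19, 21]), and we include a proof to keep the constants independent of $p$.

Let $b\ge1$ and $1\le h\le p$ be integers, and let $\ell=bh$. Fix $a\in\mathbb R^\ell$ and split its coordinates into $h$ groups of size $b$. Let $\xi$ be uniform on $\{-1,1\}^\ell$. The Paley–Zygmund inequality and symmetry show that each group $G$ satisfies
$$\sum_{i\in G}\xi_ia_i\ \ge\ \tfrac12\|a_G\|_2\ \ge\ \frac{\|a_G\|_1}{2\sqrt b}$$
with probability at least $3/32$. Thus $\xi\cdot a\ge\|a\|_1/(2\sqrt b)$ with probability at least $11^{-h}$.

These events are halfspaces in $\xi$, so they form a class of VC dimension at most $\ell+1$. For a class of VC dimension $v$, some sample of any given size at least $C'v/\eta^2$ estimates all probabilities to within $\eta$, where $C'$ is absolute [25]. Hence there is an absolute constant $C_0\ge1$ with the following property. If $n\ge C_0\,\ell\,121^h$, then there are sign vectors $\xi^1,\dots,\xi^n$ such that, for every $a$, at least an $11^{-h}/2$ fraction of them satisfy $\xi^j\cdot a\ge\|a\|_1/(2\sqrt b)$.

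The points $x_i=n^{-1/p}(\xi_i^1,\dots,\xi_i^n)$ lie in $X$ and satisfy
$$\Big\|\sum_ia_ix_i\Big\|_p\ \ge\ \Big(\frac{11^{-h}}2\Big)^{1/p}\frac{\|a\|_1}{2\sqrt b}\ \ge\ \frac{\|a\|_1}{32\sqrt b}\qquad\text{for all }a.$$
By the Hahn–Banach theorem they are $1/(32\sqrt b)$-shattered.

If $n<121C_0$, then $\Delta=O(1)$ and we are done. Otherwise take
$$b=\big\lfloor\min\{(32\gamma)^{-2},\ n/(121C_0)\}\big\rfloor\ge1,$$
and let $h\ge1$ be the largest integer with $h\le p$ and $C_0\,bh\,121^h\le n$. Then $h=\Omega(\min\{p,\ln(n/b)\})$ and $n/b\ge2+n\gamma^2$. Therefore $d_\gamma(X)\ge bh=\Omega(\Delta)$. ■
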